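# Factorisable Quantile Estimation for Arbitrary Response Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional quantiles of many responses are often modelled by a few factors that depend on the quantile level. Existing error bounds for such models need densities bounded away from zero, as well as conditions on the signal or the design. We show that these conditions can be dropped if accuracy is measured by conditional coverage and a small fraction of the cells is given up. Let $Y$ be an $n\times m$ array of independent variables whose matrix of $\tau$-quantiles has rank at most $r$. For fixed $r$ and $\alpha>0$, we give a randomized polynomial-time algorithm whose output, with high probability and in all but a fraction $\alpha$ of the cells, lies between the true quantiles of levels $\tau\pm O(\min(n,m)^{-1/2})$. This holds up to a numerical tolerance that affects only the running time, and does so logarithmically. No density, moment, incoherence or factor strength condition is needed, and the rate is minimax optimal. If the rank bound holds at every level, the result extends to time series with arbitrary dynamics and conditionally independent responses, and the estimate can be taken to have rank at most $r$. The constants depend only on $r$ and $\alpha$, but they are very large.

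KEY WORDS: Quantile factor model; Conditional coverage; Distribution-free estimation; Max-norm; Matrix scaling.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is used in finance and climatology because the data there are heavy-tailed, strongly heteroscedastic and often partly discrete. For $m$ responses observed on $n$ occasions, Chao, Härdle and Yuan (2016) proposed to pool information through the model

$$q_{ij}(\tau)=\sum_{k=1}^{r}\Psi_{kj,\tau}\,f_k^\tau(X_i),\qquad i\le n,\ j\le m. \tag{1.1}$$

Here $q_{ij}(\tau)$ is the conditional $\tau$-quantile of $Y_{ij}$, the number $r$ is fixed, and both factors and loadings may change with $\tau$. Thus the matrix $Q_\tau=(q_{ij}(\tau))$ has rank at most $r$.

Chao et al. take the factors to be linear in $p$ covariates. They bound the error of a nuclear norm penalized fit, after finitely many iterations, by a multiple of $\{(m+p)\log(mp)/(mn)\}^{1/2}$. For unrestricted factors, Chen et al. (2021) obtain the rate $(n\wedge m)^{-1/2}$ for the global minimizer of a nonconvex criterion. Belloni et al. (2023) and Feng (2024) study convex relaxations, and Liu (2026) allows weakly dependent errors.

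All of these results assume a common positive lower bound on the densities near the quantile. They also restrict the signal or the design through boundedness or growth conditions. Such conditions sit badly with the applications. Counts have no density, and the scales of different cells can differ by many orders of magnitude. A bound on the mean squared error then says little about whether a fitted value is exceeded with the intended probability.

We therefore measure accuracy on the probability scale. Call a number $x$ *$(\delta,\epsilon)$-accurate* for cell $(i,j)$ at level $\tau$ if

$$q_{ij}(\tau-\delta)-\epsilon\ \le\ x\ \le\ q_{ij}(\tau+\delta)+\epsilon. \tag{1.2}$$

For a continuous distribution function $F_{ij}$ and $\epsilon=0$, this gives $|F_{ij}(x)-\tau|\le\delta$. Requirement (1.2) is demanding. Each cell must be estimated to a precision set by its own unknown distribution, from which there is only one observation. If that distribution has a large enough atom at the quantile, the cell must be recovered to within $\epsilon$.

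Our main result, Theorem 3.2, shows that independence and the rank bound at the single level $\tau$ are enough. For fixed $r$ and $\alpha$, a polynomial-time algorithm achieves (1.2) with $\delta=O((n\wedge m)^{-1/2})$ outside a fraction $\alpha$ of the cells. The tolerance $\epsilon$ and the size of $Q_\tau$ do not enter $\delta$. The order of $\delta$ cannot be improved, even for binary data of rank one.

We also treat two further questions under the rank bound at neighbouring levels. Chao et al. left open the theory for time series. Theorem 3.6 is deterministic, and it covers conditionally independent responses with arbitrary dynamics, without stationarity or mixing. In that setting, Theorem 3.8 produces a fit with at most $r$ factors.

The difficulty is mainly computational. Regression depth (Rousseeuw and Hubert, 1999; Gao, 2020) uses only the signs of residuals and is a natural distribution-free criterion, but no efficient way to maximize it over low-rank matrices is known. The closest algorithmic work is on matrix completion. Kelner et al. (2023) complete most rows and columns of an arbitrary low-rank matrix from uniformly sampled entries, with an error governed by the Frobenius norm of the noise. Hazan et al. (2023) allow arbitrary sampling of a bounded matrix, with a sample size polynomial in the inverse accuracy. In our problem the informative cells form an unknown set, and this set changes with the scale at which the data are examined.

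Several ingredients have antecedents. The max-norm as a proxy for rank goes back to Srebro and Shraibman (2005). Our scaling lemma is a regularized relative of the theorem of Forster (2002), which Diakonikolas et al. (2021) applied to regression with semi-random noise. The rescaling steps adapt the filters of robust statistics (Diakonikolas et al., 2019), and the combination of partial fits is related to martingale boosting (Long and Servedio, 2005). Refining a fit while tolerating unknown bad rows and columns is also central to Kelner et al. (2023).

The results have three limitations. The constants are far too large for practical use, so we report no simulations. The guarantee concerns the $nm$ cells of the array and does not identify the exceptional ones. Finally, we do not use linearity of the factors, so the faster rate available in a linear model when $n\gg m+p$ is not obtained.

Section 2 presents the algorithm and bounds its number of iterations. Section 3 contains the statistical results. Proofs are in the supplementary material.

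**Notations.** Put $N=nm$ and $d=n\wedge m$. Quantile functions are left-continuous inverses, with $q(u)=-\infty$ for $u\le0$ and $q(u)=\infty$ for $u\ge1$. The check function is $\rho_\tau(z)=\max\{\tau z,(\tau-1)z\}$. A *block* is a set of cells of the form $I\times J$.

For a matrix $A$, we write $\|A\|$, $\|A\|_*$, $\|A\|_{\rm F}$ and $\|A\|_\infty$ for the spectral, nuclear, Frobenius and entrywise maximum norms. Its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\dots$, padded with zeros. Its rank-$r$ singular value truncation is $[A]_r$, and $\operatorname{ave}A$ is its mean entry. The entrywise product is $\circ$, and $D_a$ is the diagonal matrix with diagonal $a$. The max-norm and its dual are

$$\gamma(A)=\min_{A_{ij}=u_i^\top v_j}\ \max_i\|u_i\|_2\,\max_j\|v_j\|_2,\qquad \gamma^*(A)=\max_{\gamma(A')\le1}\langle A,A'\rangle .$$

The letter $C$ denotes absolute constants, and $c_r$ denotes constants that depend only on $r$. Both may change between occurrences.

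## 2. Computation

Section 2.1 gives a routine that estimates part of a block, and Section 2.2 extends the estimate to most of the array. Section 2.3 chooses the tuning parameter $w>0$. Section 2.4 bounds the number of iterations. Throughout,

$$\beta=\frac1{8(r+1)},\qquad \zeta=\frac1{r^2}\Big(\frac{\beta}{500}\Big)^4 .$$

### 2.1. A Rescaled Trust Region Method

Consider a block with $n_0$ rows, $m_0$ columns and $N_0=n_0m_0$ cells. We maintain a fit $M$ of rank at most $r$ and positive weights $a_i,b_j$. The number $1/(a_ib_j)$ is the current resolution in cell $(i,j)$. Put

$$Z=D_a(Y-M)D_b,\qquad L(K)=\sum_{i,j}\rho_\tau(Z_{ij}-K_{ij}).$$

By the minimax theorem, the minimum of $L$ over $\{\gamma(G)\le16\}$ equals the maximum of $\langle H,Z\rangle-16\gamma^*(H)$ over matrices $H$ with entries in $[\tau-1,\tau]$. Solving both problems approximately gives a feasible pair $(G,H)$ with

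$$L(G)-\langle H,Z\rangle+16\gamma^*(H)\le w. \tag{2.1}$$

Given nonnegative row scores $\pi_i$ and column scores $\pi_j'$, to *relax* means the following. Normalize the scores so that $\sum\pi_i+\sum\pi'_j=1$, and set

$$a_i\leftarrow a_ie^{-\mu n_0\pi_i},\qquad b_j\leftarrow b_je^{-\mu m_0\pi'_j},\qquad \mu=\frac{1}{2(n_0+m_0)}.$$

**Algorithm 1.** Start from $M=0$, $a_i=1/\epsilon$, $b_j=1$, and repeat these steps.

1. Compute $(G,H)$ satisfying (2.1).
2. If $\langle H,G\rangle>200w$, relax, using as scores the positive parts of the row sums and column sums of $H\circ G$. Then go to Step 1.
3. Let $I'$ be the $\lceil n_0/2\rceil$ rows with largest $a_i$, and $J'$ the $\lceil m_0/2\rceil$ columns with largest $b_j$. If $a_ib_j\ge1/\epsilon$ on $I'\times J'$, return $P=M+D_a^{-1}GD_b^{-1}$ and $S=\mathbf 1_{I'\times J'}$.
4. Minimize $\max\{L(K^+),L(K^-)\}$ to within $w$, subject to $\gamma(K^\pm)\le33$ and $\operatorname{ave}(K^+-K^-)\ge\zeta$. If the value found is at most $L(G)+18w$, return $P=M+\frac12D_a^{-1}(K^++K^-)D_b^{-1}$ and $S=K^+-K^-$.
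5. Put $A=D_aMD_b+G$. If $\sigma_{r+1}(A)>34\sqrt{\zeta N_0}$, let $V_1,V_2$ hold the leading $r+1$ left and right singular vectors of $A$. Relax, using their squared row norms as scores. Then go to Step 1.
6. *Refine*: set $M\leftarrow D_a^{-1}[A]_rD_b^{-1}$, and then $a\leftarrow2a$.

Step 4 takes the place of a density condition. Either the loss determines the fit at the current resolution, and we can refine, or two visibly different fits are both nearly optimal. In the second case there is little probability mass between them, and their midpoint is already accurate in most cells where they differ.

The matrix $S$ marks the cells where $P$ can be trusted. At either exit,

$$\gamma(S)\le66,\qquad\operatorname{ave}S\ge\zeta. \tag{2.2}$$

### 2.2. From Blocks to the Whole Array

Let $\ell=\lceil3\cdot10^6\,\zeta^{-2}\log(8/\alpha)\rceil$.

**Algorithm 2.** Start with the whole array as the only block and with no cell assigned. In each of $\ell$ generations, do the following for every current block.

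1. Run Algorithm 1. Set $\widehat Q_{ij}=P_{ij}$ in each unassigned cell with $S_{ij}\ge\zeta/2$.
2. Draw random signs $x_i,y_j$ with $\mathsf E\,x_iy_j=S_{ij}/132$, as in Lemma S.3.2. Split the block into at most four blocks according to $(x_i,y_j)$.

Accept this pass if at most $\alpha N/2$ cells remain unassigned, and set $\widehat Q_{ij}=0$ in those cells. Otherwise discard it and start a new pass.

### 2.3. Tuning

Write $Y_{ij}=q_{ij}(U_{ij})$ with $U_{ij}\in(0,1)$, and define

$$W_u=\big(u-\mathbf 1\{U_{ij}\le u\}\big)_{i,j}.$$

The parameter $w$ must bound $\gamma^*(W_\tau)$. For independent observations, the $U_{ij}$ can be taken independent and uniform, whether or not there are atoms (Rüschendorf, 2009). The law of $W_u$ is then known, as in the pivotal rule of Chao et al. (2016). We use

$$w_u=4\sqrt{u(1-u)N(n+m)}+3(n+m). \tag{2.3}$$

### 2.4. Algorithmic Convergence Analysis

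**Theorem 2.1.** *Let $Y_{ij}=q_{ij}(U_{ij})$ with nondecreasing $q_{ij}$. Suppose that $\operatorname{rank}Q_\tau\le r$ and $\gamma^*(W_\tau)\le w$. Then, on every block, Algorithm 1 stops within*

$$Cr(n+m)\big\{\sqrt r+\log(2+\|Q_\tau\|_\infty/\epsilon)\big\}$$

*iterations. A pass of Algorithm 2 makes at most $4^\ell\le(2/\alpha)^{c_r}$ calls to Algorithm 1, and is accepted with probability at least $1/2$.*

See Section S.1 for the proof.

**Remark 2.2 (Cost).** An iteration needs one singular value decomposition and three semidefinite programs, solved to an additive accuracy of order $w$. We work with real arithmetic and treat singular value decompositions and Gaussian draws as polynomial-time operations. For fixed $r$ and $w\ge1$, the expected running time is then polynomial in $N$, $1/\alpha$ and $\log\{2+(\|Y\|_\infty+\|Q_\tau\|_\infty)/\epsilon\}$. The algorithm does not need to know $\|Q_\tau\|_\infty$.

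## 3. Oracle Properties

Section 3.1 treats independent observations, Section 3.2 dependent observations, and Section 3.3 factors and loadings. Throughout, $\alpha,\tau\in(0,1)$ and $\epsilon>0$.

### 3.1. Oracle Properties of $\widehat Q$

We condition on the covariates and on any latent factors, and make two assumptions.

(A1) (Factor structure) $\operatorname{rank}Q_\tau\le r$.

(A2) (Sampling) The $Y_{ij}$ are independent, with quantile functions $q_{ij}$.

**Lemma 3.1.** *If the $U_{ij}$ are independent and uniform, then for each $u\in(0,1)$ we have $\gamma^*(W_u)\le w_u$ with probability at least $1-e^{-(n+m)}$.*

**Theorem 3.2.** *For every $r$ there is a constant $c_r$ with the following property. Assume (A1) and (A2), take $w=w_\tau$, and put*

$$\delta=\Big(\frac2\alpha\Big)^{c_r}\bigg\{\sqrt{\frac{\tau(1-\tau)}{d}}+\frac{\log(2d)}{d}\bigg\}. \tag{3.1}$$

*With probability at least $1-3e^{-(n+m)}$ over the data, the conclusions of Theorem 2.1 hold and the output of Algorithm 2 satisfies*

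$$q_{ij}(\tau-\delta)-\epsilon\le\widehat Q_{ij}\le q_{ij}(\tau+\delta)+\epsilon$$

*in all but at most $\alpha N$ cells.*

See Section S.2.1 for the proofs. The first term of (3.1) is the order of the coverage error of a sample quantile computed from $d$ independent replications of one cell. The second term matters only at extreme levels. For fixed $r$ and $\alpha$, we have $\delta=o(\tau)$ as soon as $\tau d/\log(2d)\to\infty$. One may also let $\alpha$ be a small negative power of $d$. Then both $\alpha$ and $\delta$ tend to zero at a polynomial rate, and the running time stays polynomial.

**Remark 3.3 (Adaptation to each cell).** Let $\delta<\tau\wedge(1-\tau)$, and consider a cell outside the exceptional set.

- If $Y_{ij}$ has a density of at least $f_{ij}$ between its quantiles of levels $\tau\pm\delta$, then $|\widehat Q_{ij}-q_{ij}(\tau)|\le\delta/f_{ij}+\epsilon$. This holds however noisy the other cells are.
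- If $\mathrm P\{Y_{ij}<q_{ij}(\tau)\}<\tau-\delta$ and $\mathrm P\{Y_{ij}\le q_{ij}(\tau)\}\ge\tau+\delta$, the error is at most $\epsilon$.
- In the two-piece normal model of Chao et al. (2016, Section 4), with fixed $\tau\ne1/2$ and small $\delta$, the error is $O(\delta)|q_{ij}(\tau)|+\epsilon$. This holds for any nonnegative scale matrices of rank at most $r$.

**Remark 3.4 (The penalized estimator needs conditions).** Take $\tau=1/2$ and one covariate with values $3n,1,\dots,1$. The pivotal penalty level of Chao et al. is then at least $(2n+1)\sqrt m/N$. Every subgradient of their empirical loss has spectral norm at most $(2n-\frac12)\sqrt m/N$. Their estimator is therefore zero whatever the responses are, although Theorem 3.2 applies with $r=1$.

The next result shows that the first term of (3.1) has the right order in $d$ and $\tau$.

**Proposition 3.5.** *Let $\tau(1-\tau)d\ge1$, $\delta=\frac1{16}\sqrt{\tau(1-\tau)/d}$ and $\epsilon<1/2$. For every estimator there is an array of independent binary variables, all of whose quantile matrices have rank at most one, for which the expected fraction of cells violating (1.2) is at least $2/5$.*

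See Section S.2.3 for the proof.

### 3.2. Dependent Observations

If the rank bound also holds at two neighbouring levels, independence can be replaced by three norm inequalities.

**Theorem 3.6.** *For every $r$ there is a constant $c_r$ with the following property. Let $Y_{ij}=q_{ij}(U_{ij})$ with nondecreasing $q_{ij}$, and let $(2/\alpha)^{c_r}w/N\le\delta<\tau\wedge(1-\tau)$. Suppose that*

$$\operatorname{rank}Q_u\le r\quad\text{and}\quad\gamma^*(W_u)\le w\qquad\text{for }u\in\{\tau-\delta,\ \tau,\ \tau+\delta\}.$$

*Then the output of Algorithm 2 is $(\delta,\epsilon)$-accurate at level $\tau$ in all but at most $\alpha N$ cells.*

See Section S.2.1 for the proof. The statement is deterministic, so the functions $q_{ij}$ may depend on the $U_{ij}$ in any way. Since $\gamma^*(W_u)\le\sqrt N\|W_u\|$, a known bound $\|W_u\|=O(\sqrt{n+m})$ at the three levels gives $\delta=O(d^{-1/2})$.

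(A3) (Time series) The rows of $Y$ are adapted to a filtration $(\mathcal F_i)$. Given $\mathcal F_{i-1}$, the variables $Y_{i1},\dots,Y_{im}$ are independent, with conditional quantile functions $q_{ij}$. For every $u\in(0,1)$, $\operatorname{rank}Q_u\le r$ almost surely.

Under (A3), the conditional distributional transforms in row $i$ are independent and uniform given the past. Hence all the $U_{ij}$ are independent and uniform. Lemma 3.1 and the bounds $w_u\le w_{1/2}\le9N/\sqrt d$ give the following.

**Corollary 3.7.** *Assume (A3), take $w=w_{1/2}$, and suppose that $\delta=9(2/\alpha)^{c_r}d^{-1/2}<\tau\wedge(1-\tau)$. Then the conclusions of Theorems 2.1 and 3.6 hold with probability at least $1-3e^{-(n+m)}$.*

The factors may be arbitrary functions of lagged responses, and the process may be explosive. Common shocks at time $i$ may be included in $\mathcal F_{i-1}$, in which case the quantiles are conditional on them.

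### 3.3. Factors and Loadings

The matrix $\widehat Q$ need not have low rank. Under (A3) it can be replaced by a matrix that does.

**Theorem 3.8.** *Fix $r$ and $\alpha$, assume (A3), and put $\delta=9(16/\alpha)^{c_r}d^{-1/2}$, with $c_r$ as in Theorem 3.6. Suppose that $2\delta<\tau\wedge(1-\tau)$. There is an algorithm that, with probability at least $1-5e^{-(n+m)}$ over the data, runs in expected polynomial time and returns factors $\widehat f_i\in\mathbb R^r$ and loadings $\widehat\Psi_j\in\mathbb R^r$ such that $\widehat f_i^{\top}\widehat\Psi_j$ is $(2\delta,2\epsilon)$-accurate at level $\tau$ in all but at most $\alpha N$ cells. The degree of the polynomial depends on $r$ and $\alpha$.*

See Section S.2.4 for the proof. The guarantee is for the products only, since factors and loadings are not separately identified under these assumptions.

# SUPPLEMENTARY MATERIAL

Section S.1 proves the convergence result, Section S.2 proves the statistical bounds, and Section S.3 states the known results that we use.

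## S.1: Proofs for Algorithmic Convergence Analysis

Fix a block, and write $Q$ and $W$ for the restrictions of $Q_\tau$ and $W_\tau$ to it. By Lemma S.3.1, $\gamma^*(W)\le w$. The scaled error

$$\Delta=D_a(Q-M)D_b$$

has rank at most $2r$. If $W_{ij}=\tau$ then $Y_{ij}\ge Q_{ij}$, and if $W_{ij}=\tau-1$ then $Y_{ij}\le Q_{ij}$. Hence, in every cell,

$$\rho_\tau(Z_{ij}-\Delta_{ij})=W_{ij}(Z_{ij}-\Delta_{ij}). \tag{S.1}$$

For a matrix $K$, put $e^K_{ij}=\rho_\tau(Z_{ij}-K_{ij})-H_{ij}(Z_{ij}-K_{ij})\ge0$. We omit subscripts in statements about a single cell. Adding the inequalities $(W-H)(Z-\Delta)\ge0$ and $(H-W)(Z-K)+e^K\ge0$ gives

$$(W-H)(K-\Delta)+e^K\ge0\quad\text{in every cell.} \tag{S.2}$$

Let $T=\langle H,G\rangle$. The left side of (2.1) is the sum of the nonnegative terms $\sum e^G_{ij}$ and $16\gamma^*(H)-T$. Therefore

$$\sum e_{ij}^G\le w,\qquad16\gamma^*(H)\le T+w. \tag{S.3}$$

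The analysis uses the potential

$$\varphi(\Delta)=\min_{s\in(0,1]^{n_0},\ t\in(0,1]^{m_0}}\bigg\{\frac{\|D_s\Delta D_t\|_*}{\sqrt{N_0}}+\frac1{n_0}\sum_i\log\frac1{s_i}+\frac1{m_0}\sum_j\log\frac1{t_j}\bigg\}. \tag{S.4}$$

The minimum is attained, because the objective diverges when any coordinate tends to zero.

### S.1.1. Proof of Theorem 2.1

*Algorithm 1.* Initially $\Delta=Q/\epsilon$. Taking $s_i=1\wedge(\epsilon/\|Q\|_\infty)$ and $t_j=1$ shows that the initial potential satisfies

$$\varphi_0\le\sqrt r+\log(2+\|Q\|_\infty/\epsilon).$$

By Lemmas S.1.3 and S.1.4 below, a relaxation lowers $\varphi$ by at least $\beta\mu$, and a refinement raises it by at most $\beta/6$. Suppose that $k_1$ refinements and $k_2$ relaxations have been made. Since $\varphi\ge0$,

$$\mu k_2\le\varphi_0/\beta+k_1/6. \tag{S.5}$$

Write $\log(\epsilon a_i)=k_1\log2-x_i$ and $\log b_j=-y_j$. The numbers $x_i,y_j$ are nonnegative, and their two averages add up to $\mu k_2$. By Markov's inequality, $x_i+y_j\le2\mu k_2$ on $I'\times J'$. On that block,

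$$\log(\epsilon a_ib_j)\ge k_1\log2-2\varphi_0/\beta-k_1/3\ge k_1/3-2\varphi_0/\beta .$$

Once $k_1\ge6\varphi_0/\beta$, the algorithm stops the next time it reaches Step 3. Thus $k_1\le\lceil6\varphi_0/\beta\rceil$, and (S.5) bounds $k_2$. This gives the stated number of iterations.

*Algorithm 2.* Fix the data, and choose a cell $(i,j)$ uniformly at random, independently of the algorithm. Let $\chi_g=x_iy_j$ be the product of its signs in generation $g$.

Condition first on all earlier draws of the algorithm and on the block that contains the cell. The cell is uniform in that block, so by (2.2) the conditional mean of $\chi_g$ is at least $\zeta/132$. Azuma's inequality gives

$$\mathrm P\Big(\sum_g\chi_g\le\frac{3\ell\zeta}{528}\Big)\le\exp\Big(-\frac{\ell\zeta^2}{8\cdot528^2}\Big)\le\frac\alpha8 .$$

Now condition on the earlier draws and on the cell itself. The conditional mean of $\chi_g$ is $S_{ij}/132$. If the cell is never assigned, each of these means is below $\zeta/264$. Azuma's inequality in this second filtration gives

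$$\mathrm P\Big(\text{the cell is never assigned, and }\sum_g\chi_g>\frac{3\ell\zeta}{528}\Big)\le\frac\alpha8 .$$

So the expected unassigned fraction is at most $\alpha/4$, and a pass is accepted with probability at least $1/2$. Generation $g$ has at most $4^{g-1}$ blocks, which bounds the number of calls. ∎

### S.1.2. Technical Details for Theorem 2.1

At a given iteration, let $(s,t)$ attain the minimum in (S.4). Call row $i$ *good* if $s_i>1/2$, and *bad* otherwise. Classify the columns in the same way, using $t_j$.

**Lemma S.1.1.** *We have $\gamma(D_s\Delta D_t)\le1$.*

*Proof.* By the singular value decomposition, $(D_s\Delta D_t)_{ij}=u_i^\top v_j$ with

$$\sum_i\|u_i\|_2^2=\sum_j\|v_j\|_2^2=\|D_s\Delta D_t\|_*.$$

For any factorization, the nuclear norm is at most $\frac12(\sum\|u_i\|_2^2+\sum\|v_j\|_2^2)$. Replacing $s_i$ by $xs_i$, with $0<x<1$, therefore lowers the nuclear norm by at least $(1-x^2)\|u_i\|_2^2/2$. By optimality,

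$$\frac{(1-x^2)\|u_i\|_2^2}{2\sqrt{N_0}}\le\frac{\log(1/x)}{n_0}.$$

Letting $x\uparrow1$ gives $\|u_i\|_2^2\le\sqrt{N_0}/n_0$. Likewise $\|v_j\|_2^2\le\sqrt{N_0}/m_0$. The product of the two bounds is one. ∎

**Lemma S.1.2.** *Put $E=D_s(\Delta-G)D_t$. If the iteration reaches Step 5, then $\|E\|_{\rm F}^2<17\zeta N_0$.*

*Proof.* By Lemma S.1.1, $\|E\|_\infty\le\gamma(E)\le17$. Define

$$K^\pm=G+\tfrac12E\pm\tfrac1{34}E\circ E .$$

Then $\gamma(K^\pm-G)\le17$, so $\gamma(K^\pm)\le33$. In every cell, $K^\pm$ lies between $G$ and $G+E$, and hence between $G$ and $\Delta$.

By (S.1), the convex function $x\mapsto\rho_\tau(Z-x)+Wx$ is minimized at $x=\Delta$. Its value at $K^\pm$ is therefore at most its value at $G$. Summing over cells,

$$L(K^\pm)\le L(G)+\langle W,G-K^\pm\rangle\le L(G)+17w .$$

If $\|E\|_{\rm F}^2\ge17\zeta N_0$, then $\operatorname{ave}(K^+-K^-)\ge\zeta$. The pair would be feasible in Step 4, and the algorithm would have stopped there. ∎

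**Lemma S.1.3.** *Every relaxation lowers $\varphi$ by at least $\beta\mu$.*

*Proof.* It suffices to show that the bad rows and columns carry a share of at least $\beta$ of the total score. To see why, multiply $s_i$ by $e^{\mu n_0\pi_i}\le2$ for each bad row, and treat the bad columns likewise. The new $(s,t)$ is feasible. After the relaxation, the new matrix $D_s\Delta D_t$ is the old one with its good rows and columns shrunk, so its nuclear norm is no larger. The logarithmic terms in (S.4) fall by $\mu$ times the share of the bad rows and columns.

*Relaxation in Step 2.* Write $T=T_{gg}+T_{gb}+T_{bg}+T_{bb}$, according to the types of row and column. The restriction of $\Delta$ to good rows and good columns has max-norm at most $4$, by Lemma S.1.1. Sum (S.2) with $K=G$ over these cells and use (S.3):

$$T_{gg}\le4\gamma^*(H)+20w+w\le T/4+21.25\,w .$$

Let $x_i,y_j$ equal $1$ on good indices and $-1$ on bad ones. The part of $G$ on the mixed cells is $(G-D_xGD_y)/2$, which has max-norm at most $16$. Hence $T_{gb}+T_{bg}\le T+w$.

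The row sums and column sums of $H\circ G$ over the bad indices add up to

$$T_{gb}+T_{bg}+2T_{bb}=2(T-T_{gg})-(T_{gb}+T_{bg})\ge T/2-43.5\,w\ge0.28\,T,$$

since $T>200w$. Taking positive parts can only increase this total. The sum of all the positive parts is at most $2\cdot16\gamma^*(H)\le2.01\,T$. So the share is at least $1/8\ge\beta$.

*Relaxation in Step 5.* Let $\Pi_1,\Pi_2$ be the coordinate projections onto the good rows and good columns. The matrix $A+\Delta-G=D_aQD_b$ has rank at most $r$, and $|\Delta-G|\le4|E|$ in cells whose row and column are good. By Lemma S.1.2,

$$\sigma_{r+1}(\Pi_1A\Pi_2)\le4\|E\|_{\rm F}\le17\sqrt{\zeta N_0}. \tag{S.6}$$

Put $z_k=\|(I-\Pi_k)V_k\|_{\rm F}^2$ for $k=1,2$, and suppose that $z_1+z_2\le1/4$. Write $A=V_1\Sigma V_2^\top+A'$, where $V_1^\top A'=0$, $A'V_2=0$ and $\|A'\|\le\sigma_{r+1}(A)$. Then

$$V_1^\top\Pi_1A\Pi_2V_2=(V_1^\top\Pi_1V_1)\,\Sigma\,(V_2^\top\Pi_2V_2)+V_1^\top(I-\Pi_1)A'(I-\Pi_2)V_2 .$$

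The smallest singular value of this square matrix of order $r+1$ is at least

$$\{(1-z_1)(1-z_2)-\sqrt{z_1z_2}\}\,\sigma_{r+1}(A)\ge\tfrac58\sigma_{r+1}(A)>21\sqrt{\zeta N_0}.$$

This contradicts (S.6). Hence $z_1+z_2>1/4$. The total score is $2(r+1)$, so the share exceeds $\beta$. ∎

**Lemma S.1.4.** *A refinement raises $\varphi$ by at most $\beta/6$.*

*Proof.* Let $\Xi=A-[A]_r$. Since Step 5 did not relax, $\|\Xi\|\le34\sqrt{\zeta N_0}$. Since $[A]_r$ is a best rank-$r$ approximation in nuclear norm, $\|\Xi\|_*\le\|G\|_*\le16\sqrt{N_0}$. Thus $\|\Xi\|_{\rm F}^2\le544\sqrt\zeta\,N_0$.

The new scaled error is $\Delta'=2(\Delta-G+\Xi)$, and its rank is at most $2r$. With the old $(s,t)$, Lemma S.1.2 gives

$$\frac{\|D_s\Delta'D_t\|_*}{\sqrt{N_0}}\le\frac{2\sqrt{2r}\,(\|E\|_{\rm F}+\|\Xi\|_{\rm F})}{\sqrt{N_0}}\le78\sqrt r\,\zeta^{1/4}\le\frac\beta6 .$$

The logarithmic terms of (S.4) at $(s,t)$ add up to at most $\varphi(\Delta)$. ∎

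## S.2: Proofs for Non-Asymptotic Bounds

For a set $\mathcal A$ of cells, let $B^+(\mathcal A)$ count those with $\tau<U_{ij}\le\tau+\delta$. Let $B^-(\mathcal A)$ count those with $\tau-\delta<U_{ij}\le\tau$.

We say that *condition $\mathrm S(\xi)$* holds if the following two statements are true. If $\tau+\delta<1$, then $B^+(\text{all cells})\le2\delta N$, and

$$B^+(\mathcal A)\ge\tfrac\delta2\,(|\mathcal A|-\xi N)\quad\text{for every }\mathcal A=\{(i,j)\in\mathcal R:\ q_{ij}(\tau+\delta)<M'_{ij}\}, \tag{S.7}$$

where $\mathcal R$ is any block and $M'$ is any matrix of rank at most $r+1$. If $\tau-\delta>0$, the same bounds hold for $B^-$ and the sets defined by $q_{ij}(\tau-\delta)>M'_{ij}$.

**Proposition S.2.1.** *There is $\xi=\xi(r,\alpha)\in[(\alpha/2)^{c_r},1/2]$ with the following property. Suppose that the assumptions of Theorem 2.1 and condition $\mathrm S(\xi)$ hold, and that $\delta\ge(2/\alpha)^{c_r}w/N$. Then every accepted pass of Algorithm 2 is $(\delta,\epsilon)$-accurate in all but at most $\alpha N$ cells.*

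This is proved in Section S.2.2.

### S.2.1. Proofs of Lemma 3.1 and Theorems 3.2 and 3.6

*Proof of Lemma 3.1.* For fixed sign vectors $x,y$, Bernstein's inequality gives

$$x^\top W_uy\le2\sqrt{u(1-u)N(n+m)}+\tfrac43(n+m)$$

with probability at least $1-e^{-2(n+m)}$. Take a union bound over the $2^{n+m}$ pairs and apply Lemma S.3.2. ∎

*Proof of Theorem 3.2.* Lemma 3.1 gives $\gamma^*(W_\tau)\le w$ with probability at least $1-e^{-(n+m)}$. Since $N\ge d(n+m)/2$, the choice (3.1) meets the requirement on $\delta$ in Proposition S.2.1. It remains to check $\mathrm S(\xi)$. We treat $B^+$; the argument for $B^-$ is the same.

The entries of $M'-Q_{\tau+\delta}$ are nonrandom quadratic polynomials in the $(r+1)(n+m)$ entries of the two factors of $M'$. There are at most $2^{n+m}$ blocks. By Lemma S.3.4, the number of sets $\mathcal A$ in (S.7) is at most $\exp\{Cr(n+m)\log(2d)\}$.

Inequality (S.7) is trivial if $|\mathcal A|\le\xi N$. Otherwise $B^+(\mathcal A)$ is binomial with mean $\delta|\mathcal A|$, and Chernoff's bound shows that (S.7) fails with probability at most $e^{-\delta\xi N/8}$. The bound on $B^+(\text{all cells})$ fails with probability at most $e^{-\delta N/3}$.

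For large enough $c_r$, (3.1) implies $\delta\ge Cr\log(2d)/(\xi d)$ with $C$ as large as we need. A union bound then makes the failure probability for $B^+$ at most $e^{-(n+m)}$. Adding the three failure probabilities completes the proof. ∎

*Proof of Theorem 3.6.* Again we check $\mathrm S(\xi)$ for $B^+$. We have

$$\mathbf 1\{\tau<U_{ij}\le\tau+\delta\}=\delta+(W_\tau-W_{\tau+\delta})_{ij}.$$

Hence $|B^+(\mathcal R)-\delta|\mathcal R||\le2w$ for every block $\mathcal R$. In particular, $B^+(\text{all cells})\le2\delta N$.

The matrix $M'-Q_{\tau+\delta}$ has rank at most $2r+1$. By Lemma S.3.3, a set $\mathcal A$ in (S.7) contains at most $\Lambda'=(2/\xi)^{c_r}$ disjoint blocks that together cover all but $\xi N/2$ of its cells. Therefore

$$B^+(\mathcal A)\ge\delta(|\mathcal A|-\xi N/2)-2\Lambda'w\ge\delta(|\mathcal A|-\xi N),$$

provided that $\delta\ge4\Lambda'w/(\xi N)$. This holds if the constant in the theorem is large enough. Since $B^+\ge0$, (S.7) follows. The argument for $B^-$ is the same, and Proposition S.2.1 applies. ∎

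### S.2.2. Technical Details: Proof of Proposition S.2.1

Put $\theta=\zeta/12$ and $\eta=\alpha/(36\cdot4^\ell)$. Consider the last iteration of one call to Algorithm 1. Let $K$ be $G$ if it stops in Step 3, and either of $K^\pm$ if it stops in Step 4. Define

$$\Delta^\pm_{ij}=a_ib_j\{q_{ij}(\tau\pm\delta)-M_{ij}\}.$$

We will show that, within the block of this call,

$$\#\{K_{ij}>\Delta_{ij}^++3\theta\}\le9\eta N,\qquad\#\{K_{ij}<\Delta_{ij}^--3\theta\}\le9\eta N. \tag{S.8}$$

First we explain why (S.8) suffices. Consider a cell with $S_{ij}\ge\zeta/2$.

- At an exit in Step 3, $a_ib_j\ge1/\epsilon$. So $P_{ij}$ is $(\delta,\epsilon)$-accurate unless the cell is counted in (S.8) for $K=G$.
- At an exit in Step 4, the midpoint of $K^-$ and $K^+$ lies in $[K^-+3\theta,\ K^+-3\theta]$. So $P_{ij}$ is $(\delta,0)$-accurate unless the cell is counted in the first part of (S.8) for $K^+$ or in the second part for $K^-$.

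Each call therefore assigns at most $18\eta N$ inaccurate values, and a pass assigns at most $\alpha N/2$. An accepted pass leaves at most $\alpha N/2$ further cells unassigned.

We now prove the first part of (S.8); the second is symmetric. We may assume $\tau+\delta<1$, since otherwise $\Delta^+=\infty$.

**Step 1: approximate optimality.** The iteration passed Step 2 of Algorithm 1, so $T\le200w$. By (S.3), $\gamma^*(H)\le13w$, and hence $\gamma^*(W-H)\le14w$. Also $\gamma(K)\le33$ and $L(K)\le L(G)+18w$. By (2.1),

$$\sum e^K_{ij}=L(K)-\langle H,Z\rangle+\langle H,K\rangle\le19w+17\gamma^*(H)\le240w .$$

**Step 2: a partition.** Apply Lemma S.3.3 to $\Delta$ and to $-\Delta$ with threshold $35$, and intersect the two families. We obtain at most $\eta^{-c_r}$ disjoint blocks that cover all but $2\eta N$ cells. On each of them, one of the inequalities $\Delta>35$, $\Delta<-35$ and $|\Delta|\le35$ holds throughout.

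Next draw $k$ independent pairs of sign vectors as in Lemma S.3.2, with $\mathsf E\,x^{l}y^{l\top}=K/66$. Put

$$\widetilde K=\frac{66}k\sum_{l=1}^kx^ly^{l\top},\qquad\mathcal E=\{(i,j):|\widetilde K_{ij}-K_{ij}|>\theta\}.$$

For $k=\lceil C\theta^{-2}\log(6/\eta)\rceil$, Hoeffding's inequality shows that each cell lies in $\mathcal E$ with probability at most $\eta/3$. By Markov's inequality, some realization has both

$$|\mathcal E|\le\eta N\qquad\text{and}\qquad B^+(\mathcal E)\le2\eta\delta N .$$

Fix such a realization. The matrix $\widetilde K$ is constant on each block of a partition into at most $4^k$ blocks. Intersect this partition with the previous family. We get at most $\Lambda=\eta^{-c_r}$ blocks, which we call *pieces*. Set $\xi=\eta/\Lambda$.

**Step 3: few observations lie between the quantile and the fit.** Call a cell *flagged* if $W=\tau$ and $Z<K-\theta$. In a flagged cell,

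$$\Delta\le Z,\qquad W-H\ge0,\qquad e^K=\{1-(W-H)\}(K-Z).$$

It follows that a flagged cell satisfies

$$(W-H)(K-\Delta)+e^K\ge\theta\qquad\text{and}\qquad(W-H)+e^K/\theta\ge1. \tag{S.9}$$

We count the flagged cells in each type of piece.

If $\Delta>35$, then $K<\Delta$, so no cell is flagged.

If $|\Delta|\le35$, the restriction of $\Delta$ to the piece has max-norm at most $35\sqrt{2r}$, by Lemma S.3.1. The first expression in (S.9) is nonnegative in every cell, by (S.2). Its sum over the piece is at most $14w(33+35\sqrt{2r})+240w$.

If $\Delta<-35$, then $K-\Delta\ge\theta$. By (S.2), the second expression in (S.9) is nonnegative in every cell of the piece. Its sum over the piece is at most $14w+240w/\theta$.

In all three cases, the piece contains at most $1400\sqrt r\,w/\theta$ flagged cells.

**Step 4: from observations to probabilities.** Let $\mathcal A$ be the set of cells that lie in a piece and satisfy $\widetilde K-2\theta>\Delta^+$. On one piece, $\widetilde K-2\theta$ equals a constant $c$, and the condition reads

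$$q_{ij}(\tau+\delta)<M_{ij}+\frac c{a_ib_j}.$$

The matrix on the right has rank at most $r+1$, also after extension by zeros to the whole array. Thus (S.7) applies on each piece.

A cell of $\mathcal A\setminus\mathcal E$ that is counted by $B^+$ has $W=\tau$ and $Z\le\Delta^+<K-\theta$, so it is flagged. Summing over the pieces,

$$\tfrac\delta2\,(|\mathcal A|-\eta N)\le B^+(\mathcal A)\le1400\,\Lambda\sqrt r\,w/\theta+2\eta\delta N .$$

If $\delta\ge2800\,\Lambda\sqrt r\,w/(\theta\eta N)$, this gives $|\mathcal A|\le6\eta N$.

A cell with $K>\Delta^++3\theta$ lies in $\mathcal A$, or in $\mathcal E$, or in no piece. There are at most $(6+1+2)\eta N$ such cells, which proves (S.8).

Finally, $\theta$ depends only on $r$, and $1/\eta$, $\Lambda$ and $1/\xi$ are all at most $(2/\alpha)^{c_r}$. So the requirements on $\xi$ and $\delta$ have the stated form. ∎

### S.2.3. Proof of Proposition 3.5

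By transposing if necessary, assume $n=d$. Put $v=\tau(1-\tau)$, so that $\delta\le v/16$. Draw independent uniform signs $\omega_j$. Given these, let the $Y_{ij}\in\{0,1\}$ be independent with $\mathrm P(Y_{ij}=0)=\tau+2\delta\omega_j$.

Every quantile matrix is constant within columns, so its rank is at most one. Both $q_{ij}(\tau-\delta)$ and $q_{ij}(\tau+\delta)$ equal $0$ if $\omega_j=1$, and both equal $1$ if $\omega_j=-1$. An accurate value in cell $(i,j)$ therefore determines $\omega_j$.

Only column $j$ carries information about $\omega_j$. The Kullback–Leibler divergence between its two possible laws is at most

$$\frac{d\,(4\delta)^2}{v-2\delta}\le\frac1{14}.$$

By Pinsker's inequality, their total variation distance is below $1/5$. So each cell is inaccurate with probability at least $2/5$. Averaging over the cells and fixing a worst $\omega$ proves the claim. ∎

### S.2.4. Proof of Theorem 3.8

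By Lemma 3.1, with the stated probability, $\gamma^*(W_u)\le w_{1/2}$ at the five levels $\tau$, $\tau\pm\delta$ and $\tau\pm2\delta$. Run Algorithm 2 at the levels $\tau\pm\delta$, with $\alpha/8$ in place of $\alpha$, and call the outputs $\widehat Q^\pm$. Put

$$\mathcal J_{ij}=[\widehat Q^-_{ij}-\epsilon,\ \widehat Q^+_{ij}+\epsilon].$$

By Theorem 3.6, outside a set of at most $\alpha N/4$ cells, $\mathcal J_{ij}$ contains $q_{ij}(\tau)$ and all its points are $(2\delta,2\epsilon)$-accurate. Let $\nu(A)$ be the fraction of cells with $A_{ij}\notin\mathcal J_{ij}$. Then $\nu(Q_\tau)\le\alpha/4$. It suffices to find $A$ of rank at most $r$ with $\nu(A)\le\nu(Q_\tau)+\alpha/2$. We do this by exhaustive sampling, in the manner of Goldreich et al. (1998).

Let $\psi$ be a rule that takes $k$ vectors $z_l\in\mathbb R^r$ and $k$ intervals $\mathcal J_l$, and returns a vector $u$ minimizing $\#\{l:u^\top z_l\notin\mathcal J_l\}$. Every semialgebraic family of nonempty sets has a semialgebraic selection (van den Dries, 1998, Chapter 6). We may therefore take $\psi$ to be a fixed semialgebraic function of the vectors and the endpoints.

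The sets $\{(z,\mathcal J):u^\top z\notin\mathcal J\}$, indexed by $u$, have VC dimension at most $Cr$. Suppose that the $k$ pairs are drawn independently and uniformly from a finite list. By the standard VC bound, the expected fraction of the list violated by the output of $\psi$ exceeds the smallest possible fraction by at most $C\sqrt{r/k}$. Fix $k$ so that this excess is at most $\alpha/4$.

For row indices $i_1,\dots,i_k$, column indices $j_1,\dots,j_k$ and $\Theta\in(\mathbb R^r)^k$, define

$$u_i=\psi(\Theta;\ \mathcal J_{ij_1},\dots,\mathcal J_{ij_k}),\qquad v_j=\psi(u_{i_1},\dots,u_{i_k};\ \mathcal J_{i_1j},\dots,\mathcal J_{i_kj}).$$

Write $q_{ij}(\tau)=u_i^{*\top}v_j^*$. Draw all the indices independently and uniformly, and take $\Theta=(v^*_{j_1},\dots,v^*_{j_k})$. Applying the VC bound to each row, and then conditionally to each column, gives

$$\mathsf E\,\nu\big((u_i^\top v_j)\big)\le\mathsf E\,\nu\big((u_i^\top v_j^*)\big)+\alpha/4\le\nu(Q_\tau)+\alpha/2 .$$

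So some choice of the indices and of $\Theta$ is good enough.

To find one, enumerate the $N^k$ choices of indices. By quantifier elimination, each condition $u_i^\top v_j\in\mathcal J_{ij}$ is a fixed Boolean combination of sign conditions on polynomials in $\Theta$ and the endpoints. The number and degrees of these polynomials depend only on $k$ and $r$. Hence $\nu$ is determined by the signs of $O(N)$ polynomials of bounded degree in $kr$ variables.

For a fixed number of variables and fixed degree, a point in every realizable sign condition can be computed with polynomially many arithmetic operations (Basu et al., 2006, Chapter 13). Evaluate $\nu$ at all these points, keep the best, and return $\widehat f_i=u_i$ and $\widehat\Psi_j=v_j$. ∎

## S.3: Auxiliary Lemmas

**Lemma S.3.1** (Standard properties of the max-norm; see Linial et al., 2007). *For matrices with $N_0$ cells,*

$$\|A\|_\infty\le\gamma(A)\le\sqrt{\operatorname{rank}A}\,\|A\|_\infty,\qquad\|A\|_*\le\sqrt{N_0}\,\gamma(A),\qquad\gamma(A\circ A')\le\gamma(A)\gamma(A').$$

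*Multiplying rows or columns by numbers in $[-1,1]$ increases neither $\gamma$ nor $\gamma^*$. The sum of the entries of $A$ over any block is at most $\gamma^*(A)$ in absolute value.*

**Lemma S.3.2** (Krivine's rounding; see Alon and Naor, 2006, Section 5). *If $\gamma(A)\le R$, there are random signs $x_i,y_j$ with $\mathsf E\,x_iy_j=A_{ij}/(2R)$, and they can be drawn in polynomial time. Consequently, every matrix $A'$ satisfies $\gamma^*(A')\le2\max x^\top A'y$, where the maximum is over sign vectors.*

The cited construction turns unit vectors $u_i,v_j$ into signs with $\mathsf E\,x_iy_j=\frac2\pi\log(1+\sqrt2)\,u_i^\top v_j$. This constant exceeds $1/2$, so the form above follows by scaling and padding the vectors.

**Lemma S.3.3.** *Let $\operatorname{rank}A\le k$, $c\in\mathbb R$ and $0<\eta\le1/2$. There are at most $C_k\eta^{-k}$ disjoint blocks, covering all but a fraction $\eta$ of the cells, on each of which $\mathbf 1\{A_{ij}>c\}$ is constant. The constant $C_k$ depends only on $k$.*

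*Proof.* Raise $c$ slightly, so that no entry equals $c$ and no indicator changes. Write $A_{ij}=u_i^\top v_j$ with $u_i,v_j\in\mathbb R^k$. Small perturbations of these vectors now leave the indicators unchanged, so we may assume that the sets $\{u:u^\top v_j=c\}$ are distinct hyperplanes.

The cutting lemma (Chazelle and Friedman, 1990) divides $\mathbb R^k$ into $O_k(\eta^{-k})$ possibly unbounded simplices, the interior of each meeting at most a fraction $\eta$ of the hyperplanes. Perturb each $u_i$ into the interior of a simplex. For the rows in one simplex, the columns whose hyperplanes miss its interior form at most two blocks on which the indicator is constant. ∎

**Lemma S.3.4** (Warren, 1968; Pollack and Roy, 1993). *If $N\ge V$, then $N$ real polynomials of degree at most two in $V$ variables realize at most $(16eN/V)^V$ sign patterns in $\{-,0,+\}^N$. If $N<V$, they realize at most $3^V$.*
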